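\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\SS{\mathbb S}
\def\AA{\mathbb A}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\g{\gamma}
\def\lam{\lambda}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Variational Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study actor-critic methods that minimize one objective over both the value function and the policy. The formulation of Zhu and Ying penalizes the squared Bellman residual, and its guarantees need a prefactor proportional to the number of states. We replace the square by an exponential of rate $\beta$ and identify the threshold $\beta_c=\g/(\lam(1-\g))$, where $\g$ is the discount factor and $\lam$ is the entropy weight. For $\beta\ge\beta_c$, the negative objective is a lower bound on the true return, however inaccurate the critic is. In the same range, a single-loop descent method converges to the global minimum for every ratio of the two learning rates. Its last iterate obeys an $\tilde O(1/K)$ bound on arbitrary Borel spaces, with no coverage assumption. We also show that the exponential and the threshold are forced. A penalty that grows more slowly can select a nearly worst policy. Moreover, a smooth convex penalty $f$ either satisfies $f''\ge\beta_cf'$ and never has a spurious stationary point, or it gives an objective that is NP-hard to minimize.
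\end{abstract}

\section{Introduction}

Let $(\SS,\AA,P,r,\g)$ be a discounted Markov decision process (MDP). The state space $\SS$ and the action space $\AA$ are standard Borel spaces, $P(\cdot|s,a)$ is the transition kernel, $r(s,a)\in[0,1]$ is a measurable reward, and $\g\in(0,1)$. For a policy $\pi$, let $r^\pi$ and $P^\pi$ be the reward and the kernel averaged over $a\sim\pi(\cdot|s)$. We write $\ip{\nu}{g}=\int g\,d\nu$. A kernel maps a function $g$ to $P^\pi g$ and a measure $\nu$ to $\nu P^\pi$.

The value function of $\pi$ is $V^\pi=\sum_{t\ge0}\g^t(P^\pi)^tr^\pi$. Given an initial distribution $\rho$, the occupancy measure $d^\pi=(1-\g)\sum_{t\ge0}\g^t\rho(P^\pi)^t$ is the unique solution of the flow equation
\begin{equation}\label{eq:flow}
d^\pi=(1-\g)\rho+\g\, d^\pi P^\pi .
\end{equation}
The goal is to maximize the normalized return
\[
J(\pi)=\ip{d^\pi}{r^\pi}=(1-\g)\ip{\rho}{V^\pi}\in[0,1].
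\]

Natural policy gradient methods solve this problem at a rate independent of $\SS$ if $V^\pi$ is computed exactly at every step \cite{agarwal,cen,lan}. Similar rates hold when the evaluation is replaced by exact Bellman backups \cite{geist,liuliwei}. These arguments use the monotonicity and the sup-norm contraction of the Bellman operator, and both properties are easily lost under approximation.

Actor-critic methods \cite{konda} update an estimate $V$ together with $\pi$. Their single-timescale analyses restrict the ratio of the learning rates and depend on an exploration constant or on $|\SS|$ \cite{chenzhao,kumar,hamza}. For general spaces and a linear critic, the single-loop bound of \cite{zorba} contains an additive term proportional to that ratio.

Zhu and Ying \cite{zhuying} proposed to let the actor and the critic descend the same function,
\begin{equation}\label{eq:zy}
-\ip{\rho}{V}+\frac\beta2\ip{\rho}{\ell(V,\pi)^2},
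\end{equation}
where $\ell(V,\pi)$ is the entropy-regularized Bellman residual. A common objective removes the need for two timescales, and it remains meaningful for any parametrization. They proved that the fixed points are within $\eps$ of the optimal regularized value if $\rho$ is uniform and $\beta>2|\SS|/(\eps(1-\g)^2)$.

Two obstacles remain. First, this guarantee is empty on the large or continuous spaces where actor-critic methods are used, and it does not say how fast a fixed point is reached. Second, the gradient of \eqref{eq:zy} pushes the actor the wrong way wherever $\ell<0$. The flipping method of \cite{zhuying} corrects the sign, but its actor step then no longer descends the objective. Objectives made of a squared residual alone \cite{sbeed,leeyang} meet a version of the first obstacle, because a small mean square controls the return only through a concentrability coefficient.

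{\bf Contributions.}
Let $\pi_b$ be a behavior policy and let $\mu=d^{\pi_b}$. We consider
\begin{equation}\label{eq:obj}
E(V,\pi)=-(1-\g)\ip{\rho}{V}+\frac1\beta\ip{\mu}{e^{\beta\ell(V,\pi)}-1},
\qquad
\beta_c=\frac{\g}{\lam(1-\g)},
\end{equation}
where $\lam>0$ is the weight of the relative entropy to $\pi_b$ inside $\ell$. The distribution $\rho$ is arbitrary and may be a point mass.
\begin{itemize}
\item {\it The objective certifies the policy.} If $\beta\ge\beta_c$, then $J(\pi)\ge-E(V,\pi)$ for every critic $V$ (Theorem \ref{thm:cert}).
\item {\it Descent converges globally at a dimension-free rate.} If $\beta\ge\beta_c$, a single-loop method decreases $E$ to its infimum for all learning rates $\eta_\pi>0$ and $0<\eta_V\le1/4$ (Theorem \ref{thm:main}). For finite $\AA$, uniform $\pi_b$ and suitable $\lam,\beta$, the last iterate is $\eps$-optimal after
\[
\frac4\eps\left[\frac{\log|\AA|}{\eta_\pi}+\frac{7}{\eta_V(1-\g)^2}\right]
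\]
iterations, on any state space. With inexact updates that keep $E\le0$, the errors matter only under the occupancy measure of the comparison policy (Theorem \ref{thm:inexact}).
\item {\it The penalty and the threshold are sharp.} With a penalty that grows more slowly than $e^{\beta_cx}$, the minimizing policy can be nearly the worst one (Proposition \ref{prop:growth}). Among smooth convex penalties $f$, the inequality $f''\ge\beta_cf'$ separates the objectives with no spurious stationary points from those that are NP-hard to minimize (Theorem \ref{thm:dich}). The hard class contains \eqref{eq:obj} for every $\beta<\beta_c$ and \eqref{eq:zy} for every fixed $\beta$.
\end{itemize}
To our knowledge, this is the first joint actor-critic objective for which descent is shown to find a near-optimal policy at a rate free of both $|\SS|$ and distribution mismatch coefficients. Like the theory in \cite{zhuying,zorba}, our results concern exact expectations. We do not prove a sample complexity bound, and exponential moments can be costly to estimate.

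{\bf Contents.}
Section \ref{sec:alg} defines the objective and the algorithm. Section \ref{sec:conv} proves the lower bound on the return and the convergence estimates. Section \ref{sec:sharp} treats general penalties. Two auxiliary proofs are given in the appendices.

\section{Exponential Variational Actor-Critic}\label{sec:alg}

Section \ref{sec:objective} fixes the notation and computes the gradients of $E$. Section \ref{sec:updates} gives the updates.

\subsection{The objective}\label{sec:objective}

For finite measures $\nu$ and $q$, set $D(\nu\|q)=\int\log(d\nu/dq)\,d\nu$ if $\nu\ll q$, and $D(\nu\|q)=+\infty$ otherwise. If $\nu$ is a probability measure, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
D(\nu\|q)\ge-\log\ip{q}{1}.
\end{equation}
For two policies, define
\[
D_s(\pi'\|\pi)=D\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad
\cK(\pi'\|\pi)=\int D_s(\pi'\|\pi)\,d^{\pi'}(ds).
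\]
We abbreviate $\cH(\pi)(s)=D_s(\pi\|\pi_b)$ and $\cK(\pi)=\cK(\pi\|\pi_b)$. The regularized return is $J_\lam(\pi)=J(\pi)-\lam\cK(\pi)$, and the Bellman residual is
\begin{equation}\label{eq:res}
\ell(V,\pi)=V-r^\pi-\g P^\pi V+\lam\cH(\pi).
\end{equation}
For finite $\AA$ and uniform $\pi_b$, this is the residual of \cite{zhuying} up to a constant shift of $V$. If $\rho$ is stationary for $\pi_b$, then $\mu=\rho$.

We call $(V,\pi)$ {\it regular} if $V$ and $\log(d\pi/d\pi_b)$ are bounded measurable functions on $\SS$ and $\SS\times\AA$, respectively. Infima of $E$ are taken over regular pairs. To a regular pair we attach
\begin{equation}\label{eq:qm}
q=e^{\beta\ell(V,\pi)}\mu,\qquad Z=\ip{q}{1},\qquad
m=(1-\g)\rho+\g\,qP^\pi,\qquad u=\log\frac{dm}{dq}.
\end{equation}
Since $\mu=(1-\g)\rho+\g\mu P^{\pi_b}$, both $q$ and $m$ lie between two positive multiples of $\mu$. Hence $u$ has a bounded version, and we fix any such version.

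In a finite MDP, the gradients of $E$ are
\begin{equation}\label{eq:grad}
\partial_{V(s)}E=q(s)-m(s),\qquad
\nabla_{\pi(\cdot|s)}E=q(s)\,\nabla_{\pi(\cdot|s)}\ell(s).
\end{equation}
Thus the critic is stationary exactly when $q$ solves \eqref{eq:flow}. The weight $q(s)$ in the actor gradient is positive for either sign of the residual, so no clipping or flipping is needed.

\subsection{The updates}\label{sec:updates}

Let $Q_V(s,a)=r(s,a)+\g\ip{P(\cdot|s,a)}{V}$. The actor step maps $(V,\pi)$ to the policy $\pi^+$ given by
\begin{equation}\label{eq:actor}
\frac{d\pi^+}{d\pi_b}\ \propto\ \exp\left(\frac{\log(d\pi/d\pi_b)+\eta_\pi Q_V}{1+\lam\eta_\pi}\right).
\end{equation}
This is a natural gradient step on $E$ of length $\eta_\pi/(1+\lam\eta_\pi)$, with the Fisher matrix weighted by $q$. The critic step is
\begin{equation}\label{eq:critic}
V^+=V+\frac{\eta_V}{\beta}\,u
=V-\eta_V\,\ell(V,\pi)+\frac{\eta_V}{\beta}\log\frac{dm}{d\mu}.
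\end{equation}
By \eqref{eq:grad}, it is a gradient step in a diagonal metric, namely $\beta$ times the logarithmic mean of $q(s)$ and $m(s)$. Both steps preserve regularity. Algorithm \ref{alg} alternates them.

\begin{algorithm}
\caption{Exponential variational actor-critic}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta_V,\eta_\pi$: learning rates; $\lam$: entropy weight; $\beta$: penalty rate
\STATE $V_0\gets0$, $\pi_{-1}\gets\pi_b$
\FOR{$k=0,1,2,\dots$}
\STATE obtain $\pi_k$ from $(V_k,\pi_{k-1})$ by \eqref{eq:actor}
\STATE obtain $V_{k+1}$ from $(V_k,\pi_k)$ by \eqref{eq:critic}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second form of \eqref{eq:critic} is a temporal-difference step plus a correction that looks one transition back. To see this, follow $\pi_b$ and restart from $\rho$ with probability $1-\g$ at each step, so that $\mu$ is the stationary law. Give weight $1$ to a restart, and weight $e^{\beta\ell(s)}(d\pi/d\pi_b)(a|s)$ to a transition from $(s,a)$. Then $dm/d\mu$ is the conditional mean of this weight given the new state. The algorithm never computes $V^{\pi_k}$ or $d^{\pi_k}$.

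\begin{remark}
Exponentials of Bellman residuals appear in relative entropy policy search \cite{reps} and logistic $Q$-learning \cite{qreps}, and general convex penalties appear in AlgaeDICE \cite{algae}. In their usual form, these methods subtract from the return a divergence between $d^\pi$ and $\mu$. With a separate actor, this leads to a max-min problem. As noted in \cite{zhuying}, joint minimization corresponds to the opposite sign in \cite{algae}. The divergence is then added to the return, which can destroy concavity. The threshold $\beta_c$ marks the point at which the policy entropy restores it.

The logarithmic step \eqref{eq:critic} and its descent estimate are adapted from iterative scaling \cite{darroch,collins}. The step \eqref{eq:actor} and Lemma \ref{lem:actor} are standard in policy mirror descent \cite{lan}.
\end{remark}

\section{Convergence Estimates}\label{sec:conv}

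Throughout this section, $\beta\ge\beta_c$. We use this assumption in the form
\begin{equation}\label{eq:thr}
\frac{\g}{\beta(1-\g)}\le\lam .
\end{equation}
A {\it comparison policy} is any policy $\pi'$ with $\cK(\pi')<\infty$, and we write $d'=d^{\pi'}$. The density $dd'/d\mu$ need not be bounded or square integrable.

Section \ref{sec:cert} relates $E$ to the return. Section \ref{sec:exact} bounds the optimality gap by the increments of two potentials, $\cK(\pi'\|\pi_k)$ for the actor and $-\ip{d'}{V_k}$ for the critic. The term that couples them is absorbed by \eqref{eq:thr}, which is why the ratio of the learning rates is unrestricted. Section \ref{sec:inexact} allows errors in the updates.

We first collect three entropy inequalities. The first is known; see, for example, \cite{moulin}.

\begin{proposition}\label{prop:ent}
Let $(V,\pi)$ be regular, let $\pi'$ be a comparison policy, and let $\nu=(1-\g)\sum_{t\ge0}\g^td'(P^\pi)^t$. Then
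\begin{align}
D(d'\|d^\pi)&\le\frac{\g}{1-\g}\cK(\pi'\|\pi),\label{eq:ent1}\\
D(\nu\|\mu)&\le\log2+\frac{\g}{1-\g}\big(\cK(\pi')+\ip{\nu}{\cH(\pi)}\big),\label{eq:ent2}\\
D(d'\|m)&\le\g D(d'\|q)+\g\cK(\pi'\|\pi).\label{eq:ent3}
\end{align}
All of these quantities are finite.
\end{proposition}

The proof is in Appendix \ref{app:ent}.

\subsection{The objective bounds the return}\label{sec:cert}

For a comparison policy, define
\[
\Phi(\pi')=J_\lam(\pi')+\frac1\beta D(d'\|\mu).
\]
Inequality \eqref{eq:ent1} with $\pi=\pi_b$, together with \eqref{eq:thr}, gives
\begin{equation}\label{eq:sandwich}
J_\lam(\pi')\le\Phi(\pi')\le J(\pi')\le1 .
\end{equation}

\begin{lemma}\label{lem:id}
For every regular $(V,\pi)$ and every comparison policy $\pi'$,
\begin{equation}\label{eq:id}
E(V,\pi)+\Phi(\pi')=\frac{D(d'\|q)+Z-1}{\beta}+\ip{d'}{\ell(V,\pi)-\ell(V,\pi')}.
\end{equation}
\end{lemma}

\begin{proof}
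The flow equation for $d'$ gives
\begin{equation}\label{eq:pair}
\ip{d'}{\ell(V,\pi')}=(1-\g)\ip{\rho}{V}-J_\lam(\pi').
\end{equation}
The definition of $q$ gives $D(d'\|q)=D(d'\|\mu)-\beta\ip{d'}{\ell(V,\pi)}$. Substituting both into the right side of \eqref{eq:id} yields the left side.
\end{proof}

Let $V_\lam^\pi$ denote the bounded solution of $\ell(\cdot,\pi)=0$.

\begin{theorem}\label{thm:cert}
Every regular pair satisfies
\begin{equation}\label{eq:cert}
J(\pi)\ \ge\ \Phi(\pi)\ \ge\ -E(V,\pi)+\frac{Z-1-\log Z}{\beta}\ \ge\ -E(V,\pi).
\end{equation}
Moreover, let $\mathcal F$ be any set of regular pairs that is closed under adding constants to $V$. If $(\hat V,\hat\pi)$ minimizes $E$ over $\mathcal F$, then
\begin{equation}\label{eq:oracle}
J(\hat\pi)\ge\sup_{(V,\pi)\in\mathcal F}\Big\{J_\lam(\pi)-2\|V-V^\pi_\lam\|_\infty\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\pi'=\pi$ in \eqref{eq:id}. Then \eqref{eq:cert} follows from \eqref{eq:jensen}, \eqref{eq:sandwich} and $\log Z\le Z-1$.

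Now fix $(V,\pi)\in\mathcal F$ and let $\delta=\|V-V_\lam^\pi\|_\infty$. Then $\ell(V,\pi)\le(1+\g)\delta$, and $(1-\g)\ip{\rho}{V_\lam^\pi}=J_\lam(\pi)$ by \eqref{eq:pair}. With $c=-\log Z/(\beta(1-\g))$, we obtain
\[
E(V+c,\pi)=-(1-\g)\ip{\rho}{V}+\frac{\log Z}{\beta}\le-J_\lam(\pi)+2\delta .
\]
Since $J(\hat\pi)\ge-E(\hat V,\hat\pi)\ge-E(V+c,\pi)$, this proves \eqref{eq:oracle}.
\end{proof}

\begin{remark}
The policy improvement bounds of \cite{kakade,trpo} involve the true advantage function of $\pi_b$, and the joint bound of \cite{vaswani} involves the critic's error with respect to the true values. In \eqref{eq:cert}, the critic is judged only by its one-step residual. If that residual is replaced by a conditionally unbiased estimate, the expected objective can only increase, by Jensen's inequality. The lower bound on $J(\pi)$ therefore remains valid without double sampling, although it becomes looser.
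\end{remark}

\subsection{Convergence with exact updates}\label{sec:exact}

Lemmas \ref{lem:actor} and \ref{lem:critic} show that both steps decrease $E$. Lemma \ref{lem:gap} is the main estimate, and Lemma \ref{lem:bound} bounds the critic's potential.

\begin{lemma}\label{lem:actor}
Let $\pi^+$ be obtained from a regular pair $(V,\pi)$ by \eqref{eq:actor}. Then $E(V,\pi^+)\le E(V,\pi)$. For every comparison policy,
\begin{equation}\label{eq:three}
\ip{d'}{\ell(V,\pi^+)-\ell(V,\pi')}+\lam\cK(\pi'\|\pi^+)\le\frac{\cK(\pi'\|\pi)-\cK(\pi'\|\pi^+)}{\eta_\pi}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:actor}, the function
\[
\Big(\lam+\frac1{\eta_\pi}\Big)\log\frac{d\pi^+}{d\pi_b}-Q_V-\frac1{\eta_\pi}\log\frac{d\pi}{d\pi_b}
\]
does not depend on the action. Hence there is a function $c(s)$ such that every policy $p$ with $\cH(p)(s)<\infty$ satisfies
\[
\ell(V,p)(s)+\frac1{\eta_\pi}D_s(p\|\pi)=\Big(\lam+\frac1{\eta_\pi}\Big)D_s(p\|\pi^+)+c(s).
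\]
The choice $p=\pi^+$ shows that $c(s)\ge\ell(V,\pi^+)(s)$. The choice $p=\pi$ then gives $\ell(V,\pi^+)\le\ell(V,\pi)$, so $E$ does not increase. The choice $p=\pi'$, integrated against $d'$, gives \eqref{eq:three}.
\end{proof}

\begin{lemma}\label{lem:critic}
Let $0<\eta_V\le1/4$, and let $V^+$ be obtained from a regular pair $(V,\pi)$ by \eqref{eq:critic}. Then
\[
E(V,\pi)-E(V^+,\pi)\ \ge\ \frac{\eta_V(1-\g)^2}{2\beta}\cdot\frac{(Z-1)_+^2}{Z}.
\]
\end{lemma}

\begin{proof}
Set $F(\eta)=\beta[E(V+\eta u/\beta,\pi)-E(V,\pi)]$, so that
\[
F(\eta)=-\eta(1-\g)\ip{\rho}{u}+\ip{q}{e^{\eta(u-\g P^\pi u)}-1}.
\]
This function is convex and $F(0)=0$. Hence $F(\eta_V)\le4\eta_VF(1/4)$. Jensen's inequality with weights $1/2$, $\g/2$ and $(1-\g)/2$ gives
\[
e^{(u-\g P^\pi u)/4}-1\le\tfrac12(e^{u/2}-1)+\tfrac\g2P^\pi(e^{-u/2}-1).
\]
We also have $-u/4\le\frac12(e^{-u/2}-1)$. Using the definition of $m$ and then $m=e^uq$, we obtain
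\[
F(1/4)\le\tfrac12\ip{q}{e^{u/2}-1}+\tfrac12\ip{m}{e^{-u/2}-1}=-\tfrac12\ip{q}{(e^{u/2}-1)^2}.
\]
This settles the case $Z\le1$. If $Z>1$, the mass $M=1-\g+\g Z$ of $m$ is less than $Z$. The triangle inequality in $L^2(q)$ then gives
\[
\ip{q}{(e^{u/2}-1)^2}\ge(\sqrt Z-\sqrt M)^2\ge\frac{(Z-M)^2}{4Z}=\frac{(1-\g)^2(Z-1)^2}{4Z},
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:gap}
For every regular $(V,\pi)$ and every comparison policy $\pi'$,
\begin{equation}\label{eq:gap}
\begin{aligned}
E(V,\pi)+\Phi(\pi')\le{}&\frac{\ip{d'}{u}}{\beta(1-\g)}+\frac{Z-1}{\beta}\\
&+\ip{d'}{\ell(V,\pi)-\ell(V,\pi')}+\lam\cK(\pi'\|\pi).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By the definition of $u$ and \eqref{eq:ent3},
\[
D(d'\|q)=\ip{d'}{u}+D(d'\|m)\le\ip{d'}{u}+\g D(d'\|q)+\g\cK(\pi'\|\pi).
\]
All terms are finite. Solving for $D(d'\|q)$ and using \eqref{eq:thr}, we get
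\[
\frac1\beta D(d'\|q)\le\frac{\ip{d'}{u}}{\beta(1-\g)}+\lam\cK(\pi'\|\pi).
\]
Inserting this into \eqref{eq:id} proves the lemma.
\end{proof}

The critic direction $u$ enters \eqref{eq:gap} linearly and under the fixed measure $d'$. Its contributions therefore telescope to a multiple of $\ip{d'}{V_K}$. The next lemma bounds this average without any pointwise control of the critic.

\begin{lemma}\label{lem:bound}
Let $(V,\pi)$ be regular with $E(V,\pi)\le0$. Then $Z\le2+2\beta$. For every comparison policy,
\[
(1-\g)\ip{d'}{V}\le B:=2+\lam\cK(\pi')+\frac2\beta .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cert} and $J\le1$, we have $Z-1-\log Z\le\beta$. Since $\log Z\le Z/2$, it follows that $Z\le2+2\beta$.

Let $\nu$ be as in Proposition \ref{prop:ent}, and write $\ell=\ell(V,\pi)$. The relation $\nu=(1-\g)d'+\g\nu P^\pi$ gives
\[
(1-\g)\ip{d'}{V}=\ip{\nu}{r^\pi}-\lam\ip{\nu}{\cH(\pi)}+\ip{\nu}{\ell}.
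\]
By \eqref{eq:jensen}, $\beta\ip{\nu}{\ell}=D(\nu\|\mu)-D(\nu\|q)\le D(\nu\|\mu)+\log Z$. Hence \eqref{eq:ent2} and \eqref{eq:thr} yield
\[
\ip{\nu}{\ell}\le\frac{\log(2Z)}{\beta}+\lam\cK(\pi')+\lam\ip{\nu}{\cH(\pi)}.
\]
The two terms containing $\cH(\pi)$ cancel. It remains to use $\ip{\nu}{r^\pi}\le1$ and $\log(2Z)\le\log(4+4\beta)\le2+\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg} with $\beta\ge\beta_c$, $\eta_\pi>0$ and $0<\eta_V\le1/4$. Then $E(V_k,\pi_k)$ is nonincreasing and converges to $\inf E$. Let $\pi'$ be a comparison policy, let $\eps\in(0,1]$, and let
\begin{equation}\label{eq:K}
K\ge\frac2\eps\left[\frac{\cK(\pi')}{\eta_\pi}+\frac{4+\lam\cK(\pi')+\beta^{-1}\big(2+\log(1/\eps)\big)}{\eta_V(1-\g)^2}\right].
\end{equation}
Then
\begin{equation}\label{eq:main}
J(\pi_K)\ \ge\ -E(V_K,\pi_K)\ \ge\ \Phi(\pi')-\eps\ \ge\ J(\pi')-\lam\cK(\pi')-\eps .
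\end{equation}
\end{theorem}

\begin{proof}
Write $E_k=E(V_k,\pi_k)$, and let $Z_k$ be the corresponding mass. Lemmas \ref{lem:actor} and \ref{lem:critic} show that $\delta_k:=E_k-E_{k+1}\ge0$. Also $E_0\le E(0,\pi_b)\le0$, because $r\ge0$. Since $E\ge-1$ by \eqref{eq:cert}, we have $\sum_k\delta_k\le1$. Set
\[
G_k=E_k+\Phi(\pi'),\qquad \tau=\frac{1}{\eta_V(1-\g)^2},
\]
and note that $G_0\le1$. Apply Lemma \ref{lem:gap} at $(V_k,\pi_k)$, and use \eqref{eq:critic} and \eqref{eq:three}. This gives
\begin{equation}\label{eq:step}
G_k\le\frac{\ip{d'}{V_{k+1}-V_k}}{\eta_V(1-\g)}+\frac{\cK(\pi'\|\pi_{k-1})-\cK(\pi'\|\pi_k)}{\eta_\pi}+\frac{Z_k-1}{\beta}.
\end{equation}
Summing over $k<K$ and applying Lemma \ref{lem:bound} to $(V_K,\pi_K)$, we obtain
\begin{equation}\label{eq:sum}
\sum_{k<K}G_k\le\tau B+\frac{\cK(\pi')}{\eta_\pi}+\sum_{k<K}\frac{Z_k-1}{\beta}.
\end{equation}

Suppose that $G_K>\eps$, so that $G_k>\eps$ for all $k\le K$. Put $x=(Z_k-1)_+$ and $y=2\beta\tau\delta_k$. Lemma \ref{lem:critic} gives $x^2\le y(1+x)$, and hence $x\le y+\sqrt y$. Therefore
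\[
\frac{Z_k-1}{\beta}\le2\tau\delta_k+\sqrt{\frac{2\tau\delta_k}{\beta}}
\le2\tau\delta_k+\frac{G_k}{2}+\frac{\tau}{\beta}\cdot\frac{\delta_k}{G_k}.
\]
Moreover, $\delta_k/G_k=1-G_{k+1}/G_k\le\log(G_k/G_{k+1})$, and these logarithms sum to at most $\log(1/\eps)$. Substituting into \eqref{eq:sum} yields
\[
\frac{K\eps}{2}<\frac12\sum_{k<K}G_k\le\frac{\cK(\pi')}{\eta_\pi}+\tau\Big(B+2+\frac{\log(1/\eps)}{\beta}\Big),
\]
which contradicts \eqref{eq:K}. Thus $G_K\le\eps$, which is the middle inequality in \eqref{eq:main}. The other two are \eqref{eq:cert} and \eqref{eq:sandwich}.

Finally, $\pi'$ and $\eps$ were arbitrary, so $\lim_kE_k\le-\sup\Phi$. By \eqref{eq:cert}, $-\sup\Phi\le\inf E$.
\end{proof}

\begin{corollary}\label{cor}
Let $2\le|\AA|<\infty$, let $\pi_b$ be uniform, and let $\eps\in(0,1]$. Choose
\[
\lam=\frac{\eps}{2\log|\AA|},\qquad \beta\ge\frac{2\log|\AA|}{(1-\g)\eps},\qquad \eta_\pi>0,\qquad 0<\eta_V\le\frac14 .
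\]
Then $J(\pi_K)\ge\sup_\pi J(\pi)-\eps$ for every
\[
K\ge\frac4\eps\left[\frac{\log|\AA|}{\eta_\pi}+\frac{7}{\eta_V(1-\g)^2}\right].
\]
\end{corollary}

\begin{proof}
Every policy has $\cK(\pi')\le\log|\AA|$, so $\lam\cK(\pi')\le\eps/2$. Also $\beta\ge\beta_c$, and
\[
\frac{2+\log(2/\eps)}{\beta}\le\frac{\eps\,(2+\log(2/\eps))}{2\log2}\le\frac{2+\log2}{2\log2}<2 .
\]
Apply Theorem \ref{thm:main} with accuracy $\eps/2$.
\end{proof}

\begin{remark}
The only bias in \eqref{eq:main} is $\lam\cK(\pi')$, the usual price of entropy regularization. The penalty adds nothing to it. The bound \eqref{eq:K} also does not grow with $\beta$, so the method does not slow down as the penalty becomes stiff.
\end{remark}

\subsection{Convergence with inexact updates}\label{sec:inexact}

With a parametrized actor and critic, the two steps can only be fitted approximately. Keep $V_0=0$ and $\pi_{-1}=\pi_b$. Suppose that $\pi_k$ is computed from \eqref{eq:actor} with $Q_{V_k}+\xi_k$ in place of $Q_{V_k}$, and that
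\[
V_{k+1}=V_k+\eta_V\big(u_k/\beta+\zeta_k\big).
\]
Here $u_k$ is attached to $(V_k,\pi_k)$ by \eqref{eq:qm}, and the errors $\xi_k(s,a)$ and $\zeta_k(s)$ are bounded measurable functions. Every sequence of regular pairs with $V_0=0$ has this form. Define the signed error
\[
e_k=\int\ip{\pi_k(\cdot|s)-\pi'(\cdot|s)}{\xi_k(s,\cdot)}\,d'(ds)-\frac{\ip{d'}{\zeta_k}}{1-\g}.
\]

\begin{theorem}\label{thm:inexact}
Let $\eta_V,\eta_\pi>0$, and assume that $E(V_k,\pi_k)\le0$ for $0\le k\le K$. Then every comparison policy satisfies
\[
\begin{aligned}
J_\lam(\pi')-\frac1K\sum_{k<K}J(\pi_k)\le{}&\frac1K\left[\frac{\cK(\pi')}{\eta_\pi}+\frac{B}{\eta_V(1-\g)^2}\right]\\
&+\frac{\log(2+2\beta)}{\beta}+\frac1K\sum_{k<K}e_k .
\end{aligned}
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:gap} holds for every regular pair. The proof of \eqref{eq:three} applies with the reward $r+\xi_k$ in place of $r$. Together with $u_k/\beta=(V_{k+1}-V_k)/\eta_V-\zeta_k$, this gives \eqref{eq:step} with $e_k$ added to its right side. By \eqref{eq:sandwich} and \eqref{eq:cert},
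\[
J_\lam(\pi')-J(\pi_k)\le G_k-\frac{Z_k-1}{\beta}+\frac{\log Z_k}{\beta}.
\]
Sum over $k<K$, and bound $Z_k$ and $\ip{d'}{V_K}$ by Lemma \ref{lem:bound}.
\end{proof}

The errors are measured only under $d'$. The states that the learner's own policies visit are controlled by the single scalar condition $E\le0$.

\section{Sharpness of the Penalty and the Threshold}\label{sec:sharp}

We now ask which other penalties could replace the exponential. Section \ref{sec:growth} shows that its growth is needed for the quality of the minimizer. Section \ref{sec:dich} determines exactly which penalties give a benign landscape.

Call $f:\mathbb R\to\mathbb R$ {\it admissible} if it is convex, $C^1$ and bounded below, and if $f'$ is a $C^1$ diffeomorphism from $\{f'>0\}$ onto $(0,\infty)$. Examples are $(e^{\beta x}-1)/\beta$ and the positive multiples of $|x|^p$ and $x_+^p$ for $p>1$. The conjugate $\phi(w)=\sup_x(wx-f(x))$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. At $w=f'(x)>0$,
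\begin{equation}\label{eq:conj}
\phi'(w)=x,\qquad w\phi''(w)=f'(x)/f''(x).
\end{equation}

An {\it instance} consists of a finite MDP, an initial distribution $\rho$, a positive policy $\pi_b$ with $d^{\pi_b}>0$, and a positive probability vector $\mu$. We no longer require $\mu=d^{\pi_b}$. Set
\[
E_f(V,\pi)=-(1-\g)\ip{\rho}{V}+\ip{\mu}{f(\ell(V,\pi))}.
\]
Up to the factor $1-\g$, the objective \eqref{eq:zy} is the case of a quadratic $f$ with $\mu=\rho$.

By \eqref{eq:pair}, $E_f=-J_\lam(\pi)+\ip{\mu}{f(\ell)}-\ip{d^\pi}{\ell}$. Since $V\mapsto\ell(V,\pi)$ is a bijection,
\begin{equation}\label{eq:red}
\inf_VE_f(V,\pi)=-\Phi_f(\pi),\qquad \Phi_f(\pi):=J_\lam(\pi)+\ip{\mu}{\phi(d^\pi/\mu)}.
\end{equation}
The infimum is attained when $d^\pi>0$. In that case, a local maximizer of $\Phi_f$ together with its optimal $V$ is a local minimizer of $E_f$.

\subsection{Exponential growth is necessary}\label{sec:growth}

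By \eqref{eq:sandwich}, a maximizer of $\Phi$ is never worse than $\pi_b$ when $\beta\ge\beta_c$. This fails for every penalty of slower growth.

\begin{proposition}\label{prop:growth}
Let $f$ be admissible with $\liminf_{x\to\infty}e^{-\beta_cx}f(x)=0$. For every $\eps>0$, there is a three-state instance with uniform $\pi_b$ and $\mu=d^{\pi_b}$ in which $J(\pi_b)>1-\eps$, while every maximizer $\hat\pi$ of $\Phi_f$ has $J(\hat\pi)<\eps$.
\end{proposition}

\begin{proof}
The process starts at a state with $n\ge2$ actions. The first action has reward $0$ and leads to an absorbing state with reward $0$. The other actions have reward $1$ and lead to an absorbing state with reward $1$. If $p$ is the probability of the first action, then $J=1-p$.

For a given $p$, the function $\Phi_f$ is largest when all other choices are uniform. The relative entropy at the initial state is then within $\log 2$ of $p\log n$. The three ratios $d^\pi/\mu$ are $1$, $np$ and $(1-p)/(1-1/n)\le2$. Since $\lam(1-\g)=\g/\beta_c$, we obtain
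\[
|\Phi_f-\Lambda(p)|\le C,\qquad \Lambda(p):=\g\left[\frac{\phi(np)}{n}-\frac{p\log n}{\beta_c}\right],
\]
with $C$ independent of $n$ and $p$. A maximizer has $\Lambda(p)\ge\Lambda(1)-2C$. Because $\Lambda$ is convex, this implies
\[
(1-p)\big(\Lambda(1)-\Lambda(0)\big)\le2C .
\]
For large $x$, take $n=\lceil f(x)\rceil$. Then $\phi(n)/n\ge x-1$, so
\[
\Lambda(1)\ge\g\big[x-1-\beta_c^{-1}\log(2f(x))\big].
\]
By hypothesis, this tends to $+\infty$ along a sequence $x\to\infty$, while $\Lambda(0)$ stays bounded. Along that sequence, $J(\hat\pi)\to0$ and $J(\pi_b)=1-1/n\to1$.
\end{proof}

\subsection{A dichotomy for general penalties}\label{sec:dich}

The hardness proof builds a bistable decision at each vertex of a graph and couples these decisions weakly along the edges. For a graph $G$, let $\mathrm{mc}(G)$ be the largest fraction of the edges in a cut. We use the following known result: there is an absolute constant $\alpha_0>0$ such that estimating $\mathrm{mc}(G)$ within additive error $\alpha_0$ is NP-hard \cite{hastad}.

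\begin{lemma}\label{lem:cut}
Let $\psi$ and $g$ be even continuous functions on $[-1,1]$ that vanish at $0$. Assume that $g$ is Lipschitz and strictly convex, and that $\psi^*:=\max\psi>0$. Let $\bar x$ be the largest maximizer of $\psi$. For a graph $G$ with $n$ vertices, edge set $\mathcal E$ and no isolated vertex, define on $[-1,1]^n$
\[
R(x)=\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}\left[\psi(x_i)+\psi(x_j)+2\kappa\, g\Big(\frac{x_i-x_j}{2}\Big)\right].
\]
For every $\alpha>0$, the following hold for all sufficiently small $\kappa>0$, uniformly in $G$.
\begin{enumerate}
\item[(a)] $\mathrm{mc}(G)\le\dfrac{\max R-2\psi^*}{2\kappa g(\bar x)}\le\mathrm{mc}(G)+\alpha$.
\item[(b)] If $G$ is a cycle of even length, then $R$ has at least $2^n-2$ local maximizers that are not global.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:cut}. Below, a stationary point is a pair with $\pi>0$ at which the derivatives in $V$ and along the policy simplices vanish.

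\begin{theorem}\label{thm:dich}
Fix $\lam>0$, a rational $\g\in(0,1)$ and an admissible $f$. Consider the condition
\begin{equation}\label{eq:C}
f''(x)\ge\beta_cf'(x)\quad\text{whenever }f'(x)>0 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:C} holds, then on every instance each stationary point of $E_f$ is a global minimizer, and $\Phi_f$ is a concave function of the state-action occupancy measure.
\item[(ii)] If \eqref{eq:C} fails, then for every even $n\ge4$ there is an instance with $5n+1$ states and two actions on which $E_f$ has at least $2^n-2$ local minimizers that are not global. Moreover, there is $c=c(f,\lam,\g)>0$ such that estimating $\inf E_f$ within additive error $c$ on two-action instances is NP-hard.
\end{enumerate}
The exponential penalty with $\beta<\beta_c$ falls under (ii), and its instances can be chosen with $\mu=d^{\pi_b}$. Every quadratic penalty falls under (ii), and its instances can be chosen with $\mu=\rho$.
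\end{theorem}

\begin{proof}
By \eqref{eq:conj}, condition \eqref{eq:C} says that $w\phi''(w)\le1/\beta_c$ for all $w>0$.

(i) Let $\pi$ be a positive policy and let $\pi'$ be any policy. Denote their state occupancies by $d,d'$ and their state-action occupancies by $y,y'$. Set $w=d/\mu$ and $w'=d'/\mu$. The function $\phi(w)-\beta_c^{-1}w\log w$ is concave, so it lies below its tangents. Together with \eqref{eq:ent1}, this gives
\[
\ip{\mu}{\phi(w')-\phi(w)}-\ip{d'-d}{\phi'(w)}\le\beta_c^{-1}D(d'\|d)\le\lam\cK(\pi'\|\pi).
\]
Since $\cK(\pi')=\cK(\pi'\|\pi)+\ip{y'}{\log(\pi/\pi_b)}$, it follows that
\begin{equation}\label{eq:tangent}
\Phi_f(\pi')-\Phi_f(\pi)\le\big\langle y'-y,\ r-\lam\log(\pi/\pi_b)+\phi'(w)\big\rangle .
\end{equation}
Thus $\Phi_f$ has a supporting hyperplane at every positive $y$. It is continuous on the occupancy polytope, in which the positive points are dense, so it is concave.

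Now let $(V,\pi)$ be stationary. Stationarity in $V$ says that $\mu f'(\ell)$ solves \eqref{eq:flow}. Hence $f'(\ell)=w>0$, $\ell=\phi'(w)$ and $E_f(V,\pi)=-\Phi_f(\pi)$. Stationarity in $\pi$ then says that $Q_V-\lam\log(\pi/\pi_b)$ does not depend on the action, so it equals its average $V-\ell$. The function paired with $y'-y$ in \eqref{eq:tangent} is therefore $V(s)-\g\ip{P(\cdot|s,a)}{V}$. Its integral against every state-action occupancy is $(1-\g)\ip{\rho}{V}$. The right side of \eqref{eq:tangent} vanishes, and $(V,\pi)$ is a global minimizer by \eqref{eq:red}.

(ii) By continuity, there are rationals $w>0$ and $p\in(0,1)$ with
\begin{equation}\label{eq:unstable}
p^2\g\,w\phi''(w)>\lam(1-\g).
\end{equation}
Fix a rational $\theta>0$ and a small rational $\kappa>0$ with $p(1+\kappa)\le1$. Let $G$ be a graph with degrees $n_i\ge1$, and orient its edges arbitrarily.

{\it The instance.} There is a decision state $i$ for each vertex. The other states are absorbing: two states $i^\pm$ for each vertex, two states $e^\pm$ for each edge, and one further state $o$. The actions are $\pm$, all rewards are zero, and $\pi_b$ is uniform. Action $a$ at state $i$ leads
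\begin{itemize}
\item to $i^a$ with probability $p$;
\item for each edge $e$ at $i$, with probability $p\kappa/n_i$, to $e^{a}$ if $i$ is the tail of $e$ and to $e^{-a}$ if $i$ is its head;
\item to $o$ with the remaining probability.
\end{itemize}
With $\sigma=c_0/|\mathcal E|$, set
\[
\rho(i)=\frac{\sigma n_i}{p},\qquad \mu(i)=\theta\rho(i),\qquad
\mu(i^\pm)=\frac{\g\sigma n_i}{2pw},\qquad \mu(e^\pm)=\frac{\g\sigma\kappa}{pw},
\]
and let $\rho=(1-p)w\mu$ on the states $i^\pm$ and $e^\pm$. Since $\sum_in_i=2|\mathcal E|$, the total masses assigned so far do not depend on $G$. Choose the rational $c_0>0$ so that both totals are less than $1$, and put the remaining masses on $o$.

{\it The reduced objective.} At an absorbing state the policy affects only the entropy term, which is best at the uniform policy. We may therefore describe $\pi$ by the numbers $x_i=\pi(+|i)-\pi(-|i)$. A decision state has occupancy $(1-\g)\rho(i)$. An absorbing state has occupancy equal to its initial mass plus $\g$ times the mass that enters it at the first step. For $e=(i,j)$, this gives
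\[
\frac{d^\pi(i^\pm)}{\mu(i^\pm)}=w(1\pm px_i),\qquad
\frac{d^\pi(e^\pm)}{\mu(e^\pm)}=w\Big(1\pm p\,\frac{x_i-x_j}{2}\Big).
\]
The occupancy of $o$ does not depend on $x$. Let $h(x)$ be the relative entropy of $(\frac{1+x}2,\frac{1-x}2)$ to the uniform law, and define
\[
g(x)=\frac{\g}{2pw}\big[\phi(w+pwx)+\phi(w-pwx)-2\phi(w)\big],\qquad
\psi=g-\frac{\lam(1-\g)}{p}\,h .
\]
Substitution into \eqref{eq:red} gives
\[
\Phi_f=C_0+c_0R(x),
\]
where $R$ is as in Lemma \ref{lem:cut} and $C_0$ is the value at $x=0$. The constant $C_0$ does not depend on $G$. Indeed, at $x=0$ each of the four kinds of states has a total $\mu$-mass and a ratio $d^\pi/\mu$ that do not depend on $G$.

{\it Conclusion.} Since $p<1$, the function $g$ is $C^2$ and strictly convex on $[-1,1]$. We have $g''(0)=\g pw\phi''(w)$ and $h''(0)=1$. Thus \eqref{eq:unstable} gives $\psi''(0)>0$, and so $\psi^*>0$. Neither $g$ nor $\psi$ depends on $\kappa$, so we may take $\kappa$ small enough for Lemma \ref{lem:cut} with $\alpha=\alpha_0/2$.

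Part (b) of that lemma gives the local minimizers. Their policies are positive, because $h$ has infinite slope at $\pm1$. By part (a), an estimate of $\inf E_f=-C_0-c_0\max R$ within $c=c_0\kappa g(\bar x)\alpha_0/2$ determines $\mathrm{mc}(G)$ within $3\alpha_0/4$. The remaining $\alpha_0/4$ allows the fixed constants $C_0$, $\psi^*$ and $g(\bar x)$ to be replaced by rational approximations. The instance has rational data and is built in polynomial time, so the estimation problem is NP-hard.

For the exponential penalty, $w\phi''(w)=1/\beta$. If $\beta<\beta_c$, take $w=1$, $p$ close to $1$ and $\theta=1-\g$. Then $\mu=d^{\pi_b}$. For a quadratic penalty, $\phi''$ is constant. Take $w$ large, $p=1-1/w$ and $\theta=1$. Then $\mu=\rho$.
\end{proof}

\begin{remark}
In the instance for the exponential penalty with $\beta<\beta_c$, we have $C_0=0$ and $\max R>0$. Hence $\inf E<0$, although every policy has return $0$. The lower bound $J\ge-E$, the absence of spurious minima and, unless $\mathrm P=\mathrm{NP}$, efficient minimization are therefore all lost at the same value $\beta=\beta_c$.

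Objectives that combine a value term with a squared Bellman residual are also used for exploration, with guarantees stated for their global optimizers \cite{mex}. A related optimistic program with Bellman constraints was shown to be NP-hard in \cite{dann}. As there, the hardness in Theorem \ref{thm:dich} concerns the objective and not the underlying MDP.
\end{remark}

\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. {\it J. Mach. Learn. Res.}, 22(98):1--76, 2021.
\bibitem{qreps} J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. In {\it AISTATS}, 2021.
\bibitem{cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. {\it Oper. Res.}, 70(4):2563--2578, 2022.
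\bibitem{chenzhao} X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. arXiv:2210.09921.
\bibitem{collins} M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. {\it Mach. Learn.}, 48:253--285, 2002.
\bibitem{sbeed} B. Dai, A. Shaw, L. Li, L. Xiao, N. He, Z. Liu, J. Chen, and L. Song. SBEED: convergent reinforcement learning with nonlinear function approximation. In {\it ICML}, 2018.
\bibitem{dann} C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. On oracle-efficient PAC RL with rich observations. In {\it NeurIPS}, 2018.
\bibitem{darroch} J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. {\it Ann. Math. Statist.}, 43(5):1470--1480, 1972.
\bibitem{geist} M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. In {\it ICML}, 2019.
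\bibitem{hamza} I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
\bibitem{hastad} J. H{\aa}stad. Some optimal inapproximability results. {\it J. ACM}, 48(4):798--859, 2001.
\bibitem{kakade} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In {\it ICML}, 2002.
\bibitem{konda} V. R. Konda and J. N. Tsitsiklis. Actor-critic algorithms. In {\it Advances in Neural Information Processing Systems 12}, 2000.
\bibitem{kumar} N. Kumar, P. Agrawal, G. Ramponi, K. Y. Levy, and S. Mannor. On the convergence of single-timescale actor-critic. arXiv:2410.08868.
\bibitem{lan} G. Lan. Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. {\it Math. Program.}, 198:1059--1106, 2023.
\bibitem{leeyang} D. Lee and H. Yang. Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840.
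\bibitem{liuliwei} J. Liu, W. Li, and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. Preprint, 2025.
\bibitem{mex} Z. Liu, M. Lu, W. Xiong, H. Zhong, H. Hu, S. Zhang, S. Zheng, Z. Yang, and Z. Wang. Maximize to explore: one objective function fusing estimation, planning, and exploration. In {\it NeurIPS}, 2023.
\bibitem{moulin} A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. In {\it ICML}, 2023.
\bibitem{algae} O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: policy gradient from arbitrary experience. arXiv:1912.02074.
\bibitem{reps} J. Peters, K. M\"ulling, and Y. Alt\"un. Relative entropy policy search. In {\it AAAI}, 2010.
\bibitem{pw} Y. Polyanskiy and Y. Wu. {\it Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{trpo} J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In {\it ICML}, 2015.
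\bibitem{vaswani} S. Vaswani, A. Kazemi, R. Babanezhad, and N. Le Roux. Decision-aware actor-critic with function approximation and theoretical guarantees. In {\it NeurIPS}, 2023.
\bibitem{zhuying} Y. Zhu and L. Ying. Variational actor-critic algorithms. arXiv:2108.01215.
\bibitem{zorba} D. Zorba, D. \v{S}i\v{s}ka, and L. Szpruch. Mirror descent actor-critic methods for entropy regularised MDPs in general spaces: stability and convergence. arXiv:2602.10838.
\end{thebibliography}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition \ref{prop:ent}}\label{app:ent}

\begin{proof}
We use two standard facts on standard Borel spaces \cite{pw}. By the chain rule, the relative entropy of two joint laws is that of the first marginals plus the mean relative entropy of the conditional laws. By the data processing inequality, relative entropy does not increase when one Markov kernel is applied to both arguments. Both facts remain true when the second argument is a finite measure, as one sees by normalizing it.

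For \eqref{eq:ent1}, let $T$ be an independent time with $\mathbb P(T=t)=(1-\g)\g^t$. Compare the laws of $(T,s_0,a_0,\dots,s_T)$ under $\pi'$ and under $\pi$, with $s_0\sim\rho$. Since $\mathbb P(T>t)=\g^{t+1}$, their relative entropy is
\[
\sum_{t\ge0}\g^{t+1}\,\mathbb E_{\pi'}D_{s_t}(\pi'\|\pi)=\frac{\g}{1-\g}\cK(\pi'\|\pi).
\]
The two laws of $s_T$ are $d'$ and $d^\pi$, so data processing gives \eqref{eq:ent1}. In particular, $D(d'\|\mu)<\infty$. Regularity then shows that $D(d'\|q)$, $D(d'\|m)$, $\cK(\pi'\|\pi)$ and $\ip{\nu}{\cH(\pi)}$ are finite.

For \eqref{eq:ent2}, we compare two laws of a pair of times $(T_1,T_2)$ and a path of length $T=T_1+T_2$ started from $\rho$.
\begin{itemize}
\item Under the first law, $T_1$ and $T_2$ are independent geometric times as above. The path follows $\pi'$ for $T_1$ steps and then $\pi$ for $T_2$ steps. Its last state has law $\nu$.
\item Under the second law, $T$ is geometric and $T_1$ is uniform on $\{0,\dots,T\}$ given $T$. The path follows $\pi_b$. Its last state has law $\mu$.
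\end{itemize}
The likelihood ratio of the times is $(1-\g)(T+1)$, whose mean under the first law is $1+\g$. By Jensen's inequality, the times contribute at most $\log2$ to the relative entropy. By the preceding computation, the two segments of the path contribute $\frac{\g}{1-\g}\cK(\pi')$ and $\frac{\g}{1-\g}\ip{\nu}{\cH(\pi)}$. Data processing gives \eqref{eq:ent2}.

For \eqref{eq:ent3}, add a point $*$ to $\SS\times\AA$. Consider the kernel that sends $*$ to $\rho$ and $(s,a)$ to $P(\cdot|s,a)$. It maps the measures
\[
(1-\g)\delta_*+\g\,d'\otimes\pi'\qquad\text{and}\qquad(1-\g)\delta_*+\g\,q\otimes\pi
\]
to $d'$ and $m$, respectively. By the chain rule, the relative entropy of the first measure with respect to the second is $\g D(d'\|q)+\g\cK(\pi'\|\pi)$. Data processing gives \eqref{eq:ent3}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}\label{app:cut}

\begin{proof}
The assumptions imply that $\bar x>0$ and that $g$ is nonnegative and strictly increasing in $|x|$.

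(a) Assigning $x_i=\pm\bar x$ according to a maximum cut gives the lower bound.

For the upper bound, let $L$ be a Lipschitz constant of $g$, and set $\delta=\alpha g(\bar x)/L$ and $t(x)=(|x|-\bar x)_+$. The set $\{t\ge\delta\}$ is compact and contains no maximizer of $\psi$. Hence, for all small $\kappa$,
\[
\psi(x)+\kappa L\,t(x)\le\psi^*+\kappa L\delta\qquad\text{on }[-1,1].
\]
Let $\hat x_i$ be the point of $[-\bar x,\bar x]$ nearest to $x_i$. Then
\[
g\Big(\frac{x_i-x_j}{2}\Big)\le g\Big(\frac{\hat x_i-\hat x_j}{2}\Big)+\frac L2\big(t(x_i)+t(x_j)\big).
\]
Combining the two inequalities gives
\[
R(x)\le2\psi^*+2\kappa L\delta+\frac{2\kappa}{|\mathcal E|}\sum_{(i,j)\in\mathcal E}g\Big(\frac{\hat x_i-\hat x_j}{2}\Big).
\]
The last sum is convex in $\hat x$, so its maximum over $[-\bar x,\bar x]^n$ is attained at a vertex. That maximum is $|\mathcal E|\,g(\bar x)\,\mathrm{mc}(G)$, which proves (a).

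(b) Take $\kappa$ with $2\kappa g(1)<\psi^*$. For each of the $2^n$ sign patterns, let $x$ maximize $R$ over the corresponding closed orthant of the cube. Suppose that some $x_i$ is zero. Replacing it by $\bar x$ with the prescribed sign raises each term containing $i$ by at least $\psi^*-2\kappa g(1)>0$, which is impossible. Hence no coordinate vanishes, and these $2^n$ points are distinct local maximizers on the cube.

If the pattern is not one of the two alternating patterns, some edge has equal signs at its ends. Keep the magnitudes and make the signs alternate. The terms $\psi(x_i)$ do not change, and each $|x_i-x_j|$ becomes $|x_i|+|x_j|$. This is a strict increase on that edge, so $x$ is not a global maximizer.
\end{proof}

\end{document}
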